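# Smooth orders and aggregation in bipartite ranking

Claude

*Autonomous unpublished manuscript*

**Abstract:** Nonparametric rates in bipartite ranking are usually derived from the smoothness of the regression function, although the target is only the order that this function induces. We ask what happens when the order alone is smooth. The regression function is then an arbitrary nondecreasing, possibly discontinuous, transform of a Hölder function without critical points. Under the global low noise assumption, we determine the minimax exponent for every noise parameter, every smoothness $\beta>1$ and every dimension $d\ge2$. There are three regimes, one of which is governed by the two ends of the ranking. The bounds match up to constants, except on two critical curves where a logarithmic gap remains. The rate is attained by aggregation with exponential weights. For any positive noise parameter it approaches $n^{-1}$ as the smoothness grows, whereas classification over the same class is never faster than $n^{-2/3}$.

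**Keywords and phrases:** Ranking, aggregation, minimax rates, monotone link.

## 1. Introduction

Minimax rates in supervised learning depend on which object is assumed to be regular. In classification there are two theories. One puts the smoothness on the regression function $\eta$ [3]. The other puts it on the boundary of the Bayes classifier, which is the object to be learned [13].

In bipartite ranking, the nonparametric minimax theory has followed the first route. Let $\eta$ be $\beta$-Hölder in dimension $d$ and satisfy the global noise assumption $\mathbf{NA}(\alpha)$. Plug-in rules then reach the rate $n^{-\beta(1+\alpha)/(2\beta+d)}$ [6], and Robbiano [15] obtains this rate adaptively by aggregation with exponential weights. Later work treats sparse additive models [7], surrogate losses [1] and Gaussian kernels [11]. General bounds that ask no smoothness of $\eta$ also exist, but the noise parameter limits them. The oracle inequality of [15] has a remainder of order at least $n^{-(1+\alpha)/(2+\alpha)}$. Under a closely related noise condition, the bound of [5] is of order $n^{-1/(2-\alpha)}$ even for VC classes.

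One estimator in [15] aggregates the orders induced by a net of Hölder functions. It never uses the values of these functions. This suggests a question: *how fast can one rank if only the optimal order is smooth?* We take $\eta=g\circ s$, where $s$ is $\beta$-Hölder without critical points and the link $g$ is unknown and merely nondecreasing. Models of this form are studied in econometrics through rank correlation estimators [8, 14]. The closest result we know is that of Breunig and Martin [4], who bound the $L^2$ error of a sieve rank estimator in terms of an assumed measure of ill-posedness. Here the degeneracy has to be derived from $\mathbf{NA}(\alpha)$.

Set $a=1/\alpha-1$. We prove that the minimax rate is $n^{-\gamma}$, where $\gamma=\min(\gamma_1,\gamma_2,\gamma_3)$ and

$$\gamma_1=\frac{2\beta}{2\beta+d},\qquad \gamma_2=\frac{2\beta+a}{2\beta+d+2a},\qquad \gamma_3=\frac{2\beta+3d-2+da}{2\beta+3d-2+2da}.\tag{1.1}$$

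For $\alpha=0$, read $\gamma_2=\gamma_3=1/2$. We call $(\alpha,\beta)$ *critical* if $2\beta=d$, or if $\alpha>0$ and $\gamma_2=\gamma_3$. At critical parameters our bounds differ by a power of $\log n$.

For every $\alpha>0$, $\gamma$ tends to $1$ as $\beta\to\infty$, so the limits recalled above disappear. The reason is that a smooth order cannot be wrong only at the levels where the link is flat. An error at one level spreads to neighbouring levels, and $\mathbf{NA}(\alpha)$ forces the link to grow at some of them.

Section 2 defines the model. Section 3 describes the estimator and the variance inequality on which the analysis rests. Upper bounds and adaptivity are in Section 4, and lower bounds in Section 5. All proofs are in the appendix.

## 2. Theoretical background

### 2.1. Probabilistic setup and notations

Let $\mathcal X=[0,1]^d$ with $d\ge2$. We observe $n\ge2$ independent copies of $(X,Y)\in\mathcal X\times\{-1,+1\}$, with law $P$, marginal $\mu$ and $\eta(x)=\mathbb P\{Y=1\mid X=x\}$. A ranking rule $r:\mathcal X^2\to\{-1,+1\}$ has risk and empirical risk

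$$L(r)=\mathbb P\{r(X,X')(Y'-Y)<0\},\qquad L_n(r)=\frac1{n(n-1)}\sum_{i\ne j}\mathbb I\{r(X_i,X_j)(Y_j-Y_i)<0\}.$$

Its excess risk is (see [5])

$$\mathcal E(r)=\mathbb E\big[|\eta(X)-\eta(X')|\,\mathbb I\{r(X,X')(\eta(X')-\eta(X))<0\}\big].\tag{2.1}$$

A scoring function $t$ defines the rule $r_t(x,x')=2\,\mathbb I\{t(x')\ge t(x)\}-1$. We write $L(t)$, $L_n(t)$ and $\mathcal E(t)$ for the corresponding quantities.

### 2.2. Smooth orders

Let $\beta>1$ and let $k$ be the largest integer strictly below $\beta$. Put

$$\|t\|_\beta=\max_{|j|\le k}\|D^jt\|_\infty+\max_{|j|=k}\sup_{x\ne x'}\frac{|D^jt(x)-D^jt(x')|}{\|x-x'\|^{\beta-k}},$$

$$\mathcal S=\mathcal S(\beta,R)=\{t:\ \|t\|_\beta\le R,\ \|\nabla t\|\ge1\text{ on }\mathcal X\}.$$

The bound $1$ on the gradient is a normalization, since rescaling does not change an order.

**Definition 1.** For $\alpha\in[0,1]$, $\mathcal Q_{\alpha,\beta}$ is the set of laws $P$ such that

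1. $\mu$ has a density with values in $[\mu_{min},\mu_{max}]$, where $0<\mu_{min}\le1\le\mu_{max}$;
2. $\mathbf{NA}(\alpha)$ holds, that is, $\mathbb P\{|\eta(X)-\eta(x)|\le u\}\le C_*u^\alpha$ for all $x\in\mathcal X$ and $u\in[0,1]$;
3. $\eta=g\circ s$ for some $s\in\mathcal S(\beta,R)$ and some nondecreasing $g:\mathbb R\to[0,1]$.

The first two conditions are those of the strong case in [15]. The third replaces the Hölder condition on $\eta$. Neither class contains the other: we exclude critical points, but $\eta$ may jump across a dense family of level sets. The rule $r_s$ is optimal.

Below, $c$ and $C$ are positive constants that depend only on the parameters of the class. The next lemma shows that the link plays no role in the approximation error.

**Lemma 2** (Approximation). *For $P\in\mathcal Q_{\alpha,\beta}$ and $t\in\mathcal S$, the variable $t(X)$ has a density bounded by $C$, and $\mathcal E(t)\le C\|t-s\|_\infty^2$.*

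## 3. Variance inequalities for the aggregation procedure

### 3.1. Aggregation over a net of orders

Let $\epsilon=n^{-\beta/(2\beta+d)}$. By [9], $\mathcal S$ has an $\epsilon$-net $\Lambda\subset\mathcal S$ for the supremum norm whose cardinality $M$ satisfies $\log M\le C\epsilon^{-d/\beta}=Cn\epsilon^2$. Following [10, 15], we set

$$\tilde r_n=\operatorname{sign}\Big(\sum_{t\in\Lambda}w_t\,r_t\Big),\qquad w_t=\frac{e^{-\lambda L_n(t)}}{\sum_{t'\in\Lambda}e^{-\lambda L_n(t')}},\tag{3.1}$$

with $\operatorname{sign}(0)=1$ and any $\lambda\ge n$. The weights of [15] correspond to $\lambda=2n(n-1)$. The estimator depends neither on $\alpha$ nor on the link.

### 3.2. A localized variance inequality

As observed in [5], fast rates in ranking come from the variance of the Hájek projection of $L_n$. Define the set of discordant pairs

$$\mathcal M_t=\{(x,x'):(s(x)-s(x'))(t(x)-t(x'))<0\}.$$

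The contribution of a set $\Omega\subset\mathcal X^2$ to the projection is bounded by

$$m_t^\Omega(x)=\mu\{x':(x,x')\in\Omega\cap\mathcal M_t\}.$$

We split the pairs according to the size of the level sets of $s$, which can be small near the ends of the ranking. For $\alpha>0$ and $\rho\in(0,1]$, define $h=h(\rho)$ by

$$n\,\rho^{(d-1)(2+2a)}h^{2\beta+d+2a}=1,$$

and put

$$N(\rho)=(\rho/h)^d,\qquad\tau(\rho)=(\rho^{d-1}h)^a,\qquad\psi(\rho)=\frac{N(\rho)}{n\tau(\rho)}=\tau(\rho)\rho^{3d-2}h^{2\beta}.\tag{3.2}$$

Informally, consider a region of volume $\rho^d$ whose level sets have area $\rho^{d-1}$. There, $h$ is the bandwidth, $N$ is the number of parameters, and $\tau$ is the least slope of $\eta$ against the rank that $\mathbf{NA}(\alpha)$ allows across one bandwidth.

The function $h$ is decreasing, with fixed point $\rho_*=n^{-1/(2\beta+3d-2+2da)}$. The ratio $\psi(\rho)/\psi(1)$ is a power of $\rho$ that does not depend on $n$, and

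$$\psi(1)=n^{-\gamma_2},\qquad\psi(\rho_*)=n^{-\gamma_3}.\tag{3.3}$$

**Theorem 3** (Variance inequality). *Let $\alpha>0$. There are $\varepsilon_0>0$ and $n_0$ such that the following holds for all $n\ge n_0$ and $P\in\mathcal Q_{\alpha,\beta}$. The space $\mathcal X^2$ has a partition into symmetric sets $\Omega$, each attached to a dyadic scale $\rho\in[\rho_*,1]$, with at most three sets per scale, such that*

$$\int(m_t^\Omega)^2\,d\mu\le\frac C{\tau(\rho)}\big(\mathcal E(t)+\psi(\rho)\big)$$

*for every $t\in\mathcal S$ with $\mathcal E(t)\le\varepsilon_0$.*

We also need a uniform bound near the ends of the ranking. It is stated for the bottom, and the top is symmetric.

**Proposition 4** (Ends of the ranking). *Let $\alpha>0$. There are $\varepsilon_0,\rho_0>0$ with the following property. Let $P\in\mathcal Q_{\alpha,\beta}$, $\rho\le\rho_0$ and $t\in\mathcal S$ with $\mathcal E(t)\le\varepsilon_0$. If $s(x)\le\min s+\rho$ and $t(x)\ge t(x')$, then*

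$$s(x')-s(x)\le C\Big(\rho^\beta+\sqrt{\mathcal E(t)\,\rho^{-(3d-2+da)}}\Big).$$

## 4. Minimax rates

### 4.1. Known smoothness

**Theorem 5** (Upper bound). *Let $\alpha\in[0,1]$ and $\beta>1$. If $(\alpha,\beta)$ is not critical, then*

$$\sup_{P\in\mathcal Q_{\alpha,\beta}}\mathbb E\,\mathcal E(\tilde r_n)\le Cn^{-\gamma}.$$

*If it is critical, the bound holds with an extra factor $\log n$ when $2\beta=d$, and $\log^4n$ otherwise. The same bounds hold for a minimizer of $L_n$ over $\Lambda$.*

Comparing the exponents in (1.1) gives three regimes.

- **Rough orders.** If $2\beta<d$, then $\gamma=\gamma_1$. The noise assumption has no effect on the rate.
- **Bulk regime.** If $2\beta>d$, $\alpha>0$ and (4.1) below fails, then $\gamma=\gamma_2$.
- **End regime.** We have $\gamma=\gamma_3<\gamma_2$ exactly when $\alpha>0$ and
$$2\beta(da-d-a)>(d+a)(3d-2)+d^2a.\tag{4.1}$$
This happens for all large $\beta$ if $\alpha<(d-1)/(2d-1)$, and never otherwise. The hardest instances to rank then form a vanishing fraction of the population, at the top or the bottom of the list.

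**Remark 1.** For $\alpha=1$ we get $\gamma=\gamma_1$, the exponent of [6, 15] for a smooth $\eta$. An unknown discontinuous link therefore does not change the exponent. For $\alpha<1$, $\gamma$ is strictly larger than their exponent $(1+\alpha)\gamma_1/2$. Indeed $\gamma_3\ge(1+\alpha)/2$, and $\gamma_2\ge\alpha\gamma_1+(1-\alpha)/2$ when $2\beta\ge d$.

### 4.2. Unknown smoothness

Suppose that $\beta\in[\beta_{min},\beta_{max}]\subset(1,\infty)$. Theorem 3 is weaker for rough competitors, so we accept a rough candidate only on strong evidence, in the spirit of Lepski's method [12].

For simplicity, take two independent samples of size $n$. Let $\beta_{max}=\beta_1>\dots>\beta_K=\beta_{min}$ be a grid with spacing at most $1/\log n$ and $K=O(\log n)$. On the first sample, let $t_k$ minimize the empirical risk over the net of $\mathcal S(\beta_k,(d+1)R)$. On the second, compute $L_n$ and

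$$\hat u(t,t')^2=\frac1n\sum_i\Big(\frac1{n-1}\sum_{j\ne i}\mathbb I\{r_t(X_i,X_j)\ne r_{t'}(X_i,X_j)\}\Big)^2.$$

Let $\zeta=\sqrt{(\log n)/n}$ and let $K_0$ be a large numerical constant. Start from $t=t_1$. For $k=2,\dots,K$, replace $t$ by $t_k$ if

$$L_n(t)-L_n(t_k)>K_0\,\zeta\,(\hat u(t,t_k)+\zeta).$$

Call the final function $\hat t^{adp}$.

**Theorem 6** (Adaptivity in $\alpha$ and $\beta$). *For every non-critical $(\alpha,\beta)\in(0,1]\times[\beta_{min},\beta_{max}]$, there is $C$, which may also depend on $\beta_{min}$ and $\beta_{max}$, such that*

$$\sup_{P\in\mathcal Q_{\alpha,\beta}}\mathbb E\,\mathcal E(\hat t^{adp})\le C\big(n^{-\gamma}+n^{-\gamma_3}\log n\big).$$

Adaptation is thus free in the first two regimes, and costs at most $\log n$ in the third.

## 5. Lower bounds

In this section, $R>2d$ and $C_*$ is larger than a constant depending on $\alpha$ and $d$.

**Theorem 7** (A minimax lower bound). *For all $\alpha\in[0,1]$, all $\beta>1$ and every ranking rule $r_n$ built from the sample,*

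$$\sup_{P\in\mathcal Q_{\alpha,\beta}}\mathbb E\,\mathcal E(r_n)\ge c\,n^{-\gamma}.$$

Ranking is often described as a continuum of classification problems. Over smooth orders it can nevertheless be much faster than one of them, because a classifier must also find which level set of $s$ corresponds to $\eta=1/2$.

**Proposition 8** (Classification). *For $\alpha\in(0,1]$ and every $\beta>1$, the minimax excess classification risk over $\mathcal Q_{\alpha,\beta}$ is at least $c\,n^{-(1+\alpha)/(2+\alpha)}$.*

## 6. Conclusion

Smoothness of the optimal order is enough for fast rates in bipartite ranking, and it compensates for a small noise parameter. Exponential weights over a net of orders attain the minimax exponent without knowledge of the link or of $\alpha$. We have not determined the logarithmic factors on the critical curves, nor whether the logarithm in Theorem 6 is necessary. The lower bound in the end regime uses a corner of the cube, so other domains, or scoring functions with interior extrema, may give a different third exponent. As in [15], the net has exponential size.

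## Appendix A: Proofs

### Tools

We write $P_n$ for the empirical measure and $\|\cdot\|_4$ for the $L^4$ norm of a random variable.

**(T1)** A ball for $\|\cdot\|_\beta$ on $\mathcal X$ has $\delta$-entropy at most $C\delta^{-d/\beta}$ in supremum norm [9]. Consequently, the functions on a cube of side $h\le1$ with $\|f\|_\beta\le C$ and $\|f\|_\infty\le\Delta$ have $\delta$-entropy at most
$$C\log(2+\Delta/h^\beta)+C(h^\beta/\delta)^{d/\beta}.$$
To see this, cover the Taylor polynomials at accuracy $h^\beta$ and rescale the remainder.

**(T2)** A $U$-statistic $W_n$ of order two with a degenerate kernel bounded by $4$ satisfies $\mathbb P\{|W_n|>u\}\le Ce^{-cnu}$, with numerical constants [2, Proposition 2.3].

**(T3)** Let $\mathcal F$ be a finite class of functions of $(x,y)$, and let $S=\max_{\mathcal F}|(P_n-P)f|$. If $|f|\le1$ and $Pf^2\le u^2$ on $\mathcal F$, then
$$\|S\|_4\le C\Big(u\sqrt{\log(2|\mathcal F|)/n}+\log(2|\mathcal F|)/n\Big).$$
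If $|f|\le U\,\mathbb I\{x\in A\}$ on $\mathcal F$, and $\mathcal H$ is the entropy of $\mathcal F$ in supremum norm, then
$$\|S\|_4\le C\sqrt{\frac{\mu(A)+1/n}{n}}\int_0^U\sqrt{1+\mathcal H(\delta)}\,d\delta.$$
These are Bernstein's maximal inequality and Dudley's bound after symmetrization [17, Sections 2.2–2.3].

**(T4)** Let $B'\subset B$ be boxes with sides in $[r,Cr]$, and let $\|f\|_\beta\le C$ on $B$. There are $C',c,\theta>0$ such that, if $|f(y)|\ge C'r^\beta$ at some $y\in B$, then $|f|\ge c|f(y)|$ on a cube of side $\theta r$ contained in $B'$. Indeed, $f$ is within $Cr^\beta$ of a Taylor polynomial $p$. Equivalence of norms on polynomials gives $\sup_{B'}|p|\ge c\sup_B|p|$ and $\sup_B\|\nabla p\|\le Cr^{-1}\sup_B|p|$.

### Fibres

Choose a constant $\ell$, with $1/\ell$ an integer, so small that on each cube of side $\ell$ some partial derivative of $s$ has modulus at least $1/(2\sqrt d)$. Cover $\mathcal X$ by its subcubes of side $\ell$ with vertices in $(\ell/2)\mathbb Z^d$, and select such a direction in each.

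A *fibre* $z$ is a segment that crosses one of these cubes in the selected direction. The measure $dz$ is Lebesgue measure on the other $d-1$ coordinates, summed over the cubes. The function $s$ maps $z$ bijectively onto an interval $J_z$ of length at least $10b$, where $b=\ell/(20\sqrt d)$. Let $x_z(v)$ be the point of $z$ at level $v$. For $f\ge0$,

$$\int f\,d\mu\asymp\int\!\!\int_{J_z}f(x_z(v))\,dv\,dz.\tag{A.1}$$

Write $s_-=\min s$ and $s_+=\max s$, and let $q(v)$ be the measure of $\{z:v\in J_z\}$. Then $\mu\{s\in I\}\asymp\int_Iq$. For $v\le s_-+10b$, the condition $v\in J_z$ is equivalent to $\min J_z\le v$. So $q$ is nondecreasing and right-continuous there. Since $s$ is Lipschitz, $\mu\{s\le s_-+r\}\ge cr^d$, and therefore

$$q(s_-+r)\ge c_1r^{d-1}\qquad(0<r\le10b).\tag{A.2}$$

Next, let $I_0=[s_-+b/2,\,s_+-b/2]$. There is a constant $b'\in(0,b/4]$ such that, for all $v\in I_0$ and all intervals $I\subset[s_-+b/4,\,s_+-b/4]$,

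$$\mu\{s\in I\}\ge c|I|,\qquad\int\mathbb I\{[v-2b',v+2b']\subset J_z\}\,dz\ge c.\tag{A.3}$$

To prove this, take two balls of radius $c$, at distance at least $c$ from $\partial\mathcal X$, on which $s\le s_-+b/4$ and $s\ge s_+-b/4$ respectively. Join them by a tube of parallel segments. Each segment spends a length at least $c|I|$ in $\{s\in I\}$, which gives the first bound. Every point $x$ of the tube lies in a cube of the cover at distance at least $c$ from its boundary. For small $b'$, it thus lies on a fibre with $J_z\supset[s(x)-3b',s(x)+3b']$. The points of the tube with $|s-v|\le b'$ have volume at least $c$, which gives the second bound.

Finally, let $dg$ be the Stieltjes measure of $g$. If $\alpha>0$, then $\mathbf{NA}(\alpha)$ gives, for $I=[v,v']\subset[s_-,s_+]$,

$$dg(I)\ge g(v')-g(v)\ge c\,\mu\{s\in I\}^{1+a}.\tag{A.4}$$

### Proof of Lemma 2

The density bound is (A.1) applied to the fibres of $t$. Let $\delta=\|t-s\|_\infty$. Discordant pairs satisfy $|s(x)-s(x')|\le2\delta$. Hence

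$$\mathcal E(t)\le C\delta\int_{\mathbb R}\big(g(v+2\delta)-g(v)\big)\,dv\le2C\delta^2.\qquad\square$$

### Two auxiliary lemmas

**Lemma 9.** *Let $\alpha>0$. For each $\sigma>0$ there is $\varepsilon_0>0$ with the following property. If $P\in\mathcal Q_{\alpha,\beta}$, $t\in\mathcal S$ and $\mathcal E(t)\le\varepsilon_0$, then the unit gradients of $s$ and $t$ differ by at most $\sigma$ everywhere. Moreover, if $s(x)\le s(x')$ and $t(x)\ge t(x')$, both differences are at most $\sigma$ in modulus.*

*Proof.* Take a sequence of counterexamples whose excess risks tend to $0$. For all $u\in(0,1]$ we have $\mu^{\otimes2}(\mathcal M_t)\le C_*u^\alpha+\mathcal E(t)/u$, so the Lebesgue measure of the discordant sets tends to $0$. By the Arzelà–Ascoli theorem, a subsequence converges in $C^1$ to a pair $(s,t)$. Its discordant set is relatively open and null, hence empty.

If $s(x)<s(x')$, then $t(x)\le t\le t(x')$ on the nonempty open set $\{s(x)<s<s(x')\}$. Since $t$ is not constant there, $t(x)<t(x')$. By symmetry, $s$ and $t$ induce the same order. They then have the same unit gradients, for otherwise some direction would increase one and decrease the other. This contradicts the choice of the sequence. $\square$

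From now on, $\sigma$ is a small constant and $\mathcal E(t)\le\varepsilon_0$. The functions $\phi_z(v)=t(x_z(v))$ then satisfy $c\le\phi_z'\le C$. By the inverse function theorem, their $\beta$-Hölder norms are bounded, also jointly in $(v,z)$ on any box of levels and fibres of one cube. These constants do not depend on $\sigma$. For two fibres, put

$$D(v)=D_{zz'}(v)=\phi_z(v)-\phi_{z'}(v),\qquad v\in J=J_z\cap J_{z'}.$$

Lemma 9 gives $|D|\le\sigma$. If $v\le v'$, $v'\in J$ and $\phi_z(v)\ge\phi_{z'}(v')$, then

$$c(v'-v)\le\phi_z(v')-\phi_z(v)\le D(v').\tag{A.5}$$

Let $G(w)$ be the area of the set of $(v,v')$ such that $(x_z(v),x_{z'}(v'))\in\mathcal M_t$ and $w$ lies strictly between $v$ and $v'$. Put $e(z,z')=\int G\,dg$. By (2.1) and (A.1),

$$\iint e(z,z')\,dz\,dz'\le C\mathcal E(t).\tag{A.6}$$

Suppose that $D(w)\ge\delta$ and that $w$ is at distance at least $\delta$ from the ends of $J$. Then all $v\in(w-c\delta,w)$ and $v'\in(w,w+c\delta)$ give discordant pairs. The case $D(w)\le-\delta$ is symmetric, so

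$$G(w)\ge c\min\{|D(w)|,\operatorname{dist}(w,\partial J)\}^2.\tag{A.7}$$

The next lemma expresses the spreading of errors to neighbouring levels.

**Lemma 10** (Two fibres). *Let $0<h\le b'/3$, $\kappa>0$ and $V\subset J$. Suppose that for each $v\in V$ there is a sign such that $v\pm[0,b']\subset J$ and $dg(I)\ge\kappa|I|^{1+a}$ for all closed intervals $I\subset v\pm[h,b']$. Then*

$$\int_VD^2\le C\kappa^{-1}h^{-a}e(z,z')+C|V|h^{2\beta}.$$

*Proof.* Let $H(v)=\max(h,c_2|D(v)|)$, with $c_2\le1$ so small that $H$ is $\frac14$-Lipschitz. For $\sigma\le b'/3$ we have $3H\le b'$. The levels where $|D(v)|<C'h^\beta$ account for the second term.

For any other $v\in V$, the window $v\pm[H(v),2H(v)]$ contains an interval $I$ of length $\theta H(v)$ on which $|D|\ge c|D(v)|$. This follows from (T4) if $H(v)=h$, and from the Lipschitz bound on $D$ otherwise. The window is at distance at least $H(v)\ge c_2|D(v)|$ from $\partial J$. By (A.7), $G\ge cD(v)^2$ on $I$. Also $dg(I)\ge c\kappa h^aH(v)$. Hence

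$$D(v)^2\le\frac C{\kappa h^aH(v)}\int_J\mathbb I\{|w-v|\le2H(v)\}\,G(w)\,dg(w).$$

If $|w-v|\le2H(v)$, then $H(v)/2\le H(w)\le3H(v)/2$. So $\int_J\mathbb I\{|w-v|\le2H(v)\}H(v)^{-1}dv\le12$ for each $w$. Integrating in $v$ completes the proof. $\square$

### Proof of Theorem 3

*The partition.* Let $\rho_j=2^{-j}$ and $h_j=h(\rho_j)$. For $j\ge1$, let $v_j$ be the first level at which $q\ge c_1(b\rho_j)^{d-1}$. By (A.2), $v_j\le s_-+b\rho_j$. Define the decreasing sets

$$A_0=\{s<s_-+b\},\qquad A_j=\{s<v_j-h_j\}\quad(j\ge1).$$

The set $A_j$ is empty when $\rho_j<\rho_*$, since then $h_j>\rho_j$. Attach $\Omega_j=A_j^2\setminus A_{j+1}^2$ to the scale $\rho_j$. Do the same at the top of the ranking, with $-s$ in place of $s$. Attach the remaining set $\Omega_{mid}$ to the scale $1$.

Each piece of scale $\rho$ is contained in a set $A^2$ such that

$$\begin{gathered}\text{the fibres meeting }A\text{ have measure at most }C\rho^{d-1},\qquad\mu(A)\le C\rho^d,\\ A\text{ is covered by }CN(\rho)\text{ cubes of side }h(\rho).\end{gathered}\tag{A.8}$$

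For $\rho=1$, take $A=\mathcal X$. For $j\ge1$, take $A=A_j$. The fibres meeting $\{s<v_j\}$ have measure at most $C\rho_j^{d-1}$, so this set has volume at most $C\rho_j^d$. It contains the $ch_j$-neighbourhood of $A_j$ in $\mathcal X$, and a packing argument gives the cover.

By (A.1) and (A.8), the image of $\mu|_A$ under $s$ has density at most $C\rho^{d-1}$. Thus a subset of $A$ of mass $m$ has at least half of its mass at levels farther than $cm/\rho^{d-1}$ from any given level. It follows that

$$\int(m_t^\Omega)^2d\mu\le C\rho^{d-1}T_\Omega,\qquad\text{where}\quad T_\Omega=\iint_{\Omega\cap\mathcal M_t}|s(x)-s(x')|\,d\mu\,d\mu.$$

In view of (3.2), it remains to prove that, with $h=h(\rho)$,

$$T_\Omega\le C\rho^{-(d-1)(1+a)}h^{-a}\mathcal E(t)+C\rho^{2d-1}h^{2\beta}.\tag{A.9}$$

*The pieces $\Omega_j$.* Fix two fibres that meet $A_j$. The higher level $v'$ of a discordant pair in $\Omega_j$ belongs to

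$$V=J\cap[v_{j+1}-h_{j+1},\ s_-+b\rho_j].$$

By (A.5), the lower level is within $C|D(v')|$ of $v'$. So the two fibres contribute at most $C\int_VD^2$ to $T_\Omega$.

On $[v_{j+1},s_-+2b]$ we have $q\ge c\rho_j^{d-1}$. By (A.4), Lemma 10 applies with the sign $+$, the bandwidth $h_{j+1}\asymp h_j$ and $\kappa=c\rho_j^{(d-1)(1+a)}$. Here $h_{j+1}\le C\rho_*\le b'/3$ for $n\ge n_0$, and $|V|\le\rho_j$. Integrating over both fibres and using (A.6) and (A.8) gives (A.9). The top pieces are symmetric.

*The piece $\Omega_{mid}$.* The ranges of two fibres may barely overlap here, so we compare them through a third. Define

$$V(z,z'')=\{v\in J_z\cap I_0:[v-b',v+b']\subset J_{z''}\},\qquad\bar D(z,v)^2=\int\mathbb I\{v\in V(z,z'')\}\,D_{zz''}(v)^2\,dz''.$$

By (A.3) and (A.4), Lemma 10 applies to $V(z,z'')$ with $\kappa=c$. With (A.6), this gives

$$\iint\bar D^2\,dv\,dz\le C\big(h^{-a}\mathcal E(t)+h^{2\beta}\big).$$

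Let $(x_z(v),x_{z'}(v'))$ be a discordant pair in $\Omega_{mid}$, with $v<v'$. Since $v'-v\le\sigma\le b'$, both levels lie in $I_0$. For each $z''$ with $J_{z''}\supset[v-2b',v+2b']$,

$$c(v'-v)\le\phi_{z''}(v')-\phi_{z''}(v)\le|D_{zz''}(v)|+|D_{z'z''}(v')|.$$

These fibres have measure at least $c$ by (A.3). Averaging over them gives $v'-v\le C\max\{\bar D(z,v),\bar D(z',v')\}$. Hence $T_\Omega\le C\iint\bar D^2$, which is (A.9). $\square$

### Proof of Proposition 4

We may assume that $\delta=s(x')-s(x)>0$. Then $\delta\le\sigma$. Put $r=\rho+\delta$ and let $C''$ be a large constant. If $\delta\le C''r^\beta$, then $\delta\le2^\beta C''(\rho^\beta+\sigma^{\beta-1}\delta)$, so $\delta\le C\rho^\beta$ for small $\sigma$.

Suppose now that $\delta>C''r^\beta$. Let $z,z'$ be fibres through $x,x'$. By (A.5), $D_{zz'}(s(x'))\ge c\delta$. Let $Z\ni z$ and $Z'\ni z'$ be $(d-1)$-dimensional cubes of fibres, of side $r$. There is a constant $K$ such that, for small $\rho_0$ and $\sigma$, the range of each of these fibres contains $s_-+[(K-1)r,(2K+1)r]$. Put $W=s_-+[Kr,2Kr]$.

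By (T4) in the variable $v$, $|D_{zz'}|\ge c\delta$ somewhere in $W$. By (T4) in all variables, $|D|\ge c\delta$ on a subcube of $W\times Z\times Z'$ of side $\theta r$. On this subcube, $G\ge c\delta^2$ by (A.7). Its interval of levels has $dg$-measure at least $cr^{d(1+a)}$, by (A.2) and (A.4). Now (A.6) gives

$$\mathcal E(t)\ge c\,r^{2d-2+d(1+a)}\delta^2\ge c\,\rho^{3d-2+da}\delta^2.\qquad\square$$

### Proof of Theorem 5

We may assume that $n$ is large.

*Reduction to an empirical process.* Let $f_t$ be the kernel of the $U$-statistic $L_n(t)-L_n(s)$. Up to null sets, it is symmetric, bounded by $1$ and supported on $\mathcal M_t$. Let $k_t(x,y)=\mathbb E f_t((x,y),(X',Y'))$. Hoeffding's decomposition reads

$$L_n(t)-L_n(s)=\mathcal E(t)+2(P_n-P)k_t+W_n(t).$$

By (T2), $\mathbb E\max_\Lambda|W_n|\le C\log(2M)/n\le C\epsilon^2$.

The entropy of the weights is at most $\log M$, so $\sum w_tL_n(t)\le\min_\Lambda L_n+(\log M)/\lambda$. When $\tilde r_n$ misranks a pair, so does at least half of the weight. Hence $\mathcal E(\tilde r_n)\le2\sum w_t\mathcal E(t)$. Comparing with the net point closest to $s$ and using Lemma 2, we get

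$$\mathbb E\,\mathcal E(\tilde r_n)\le C\epsilon^2+4\,\mathbb E S,\qquad S=\max_{t\in\Lambda}\big(2|(P_n-P)k_t|-\mathcal E(t)/2\big)_+.\tag{A.10}$$

The same argument applies to a minimizer of $L_n$. Note that $\epsilon^2=n^{-\gamma_1}$.

*The cases $2\beta\le d$ and $\alpha=0$.* The density bound in Lemma 2 gives $\|k_t-k_{t'}\|_\infty\le C\|t-t'\|_\infty$. By (T1) and (T3),

$$\mathbb ES\le Cn^{-1/2}\int_0^1\max(\delta,\epsilon)^{-d/(2\beta)}\,d\delta.$$

This is of order $\epsilon^2$, $n^{-1/2}\log n$ or $n^{-1/2}$, according as $2\beta<d$, $2\beta=d$ or $2\beta>d$. These cases are settled, and we now assume $2\beta>d$ and $\alpha>0$.

*Entropy of one piece.* For $\xi>0$, let $\Lambda_\xi=\{t\in\Lambda:\mathcal E(t)\le\min(\xi,\varepsilon_0)\}$. Write $k_t=\sum_\Omega k_t^\Omega$, where $k_t^\Omega$ is the projection of $f_t\mathbb I_\Omega$. Fix a piece, with its set $A$ and its parameters $\rho,h,N,\tau,\psi$. Then $|k_t^\Omega|\le m_t^\Omega$. Since $\phi_z'\ge c$, (A.8) gives, for $t,t'\in\Lambda_\xi$,

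$$|k_t^\Omega-k_{t'}^\Omega|\le C\rho^{d-1}\,\mathbb I_A\,\sup_A|t-t'|.\tag{A.11}$$

We claim that the entropy of $\{k_t^\Omega:t\in\Lambda_\xi\}$ at radius $C\rho^{d-1}\delta$ is at most

$$CN\big(\Theta+(h^\beta/\delta)^{d/\beta}\big),\qquad\Theta=1+\min\{\log(1/\rho),\ \log(N+\xi/\psi)\}.\tag{A.12}$$

For the first term in the minimum, cover $\mathcal S$ at accuracy $\Delta=(h/\rho)^\beta$, which costs an entropy $CN$. Then apply (T1) to the remainder on each cube of (A.8).

For the second term, we may assume that $\rho$ is below a small constant and, by symmetry, that the piece is at the bottom. The cubes of (A.8) then lie in $B=\{s\le s_-+C\rho\}$. Let $z_0$ be a fibre through a minimizer of $t$. Comparing a point of $B$ with the point of $z_0$ at level $\min J_{z_0}+C\rho$, Lemma 9 shows that $t\le\min t+C\rho+\sigma$ on $B$. So $\bar t=\phi_{z_0}^{-1}\circ t$ is defined on $B$.

The function $\bar t$ induces the same order as $t$, has bounded Hölder norm on each cube, and may replace $t$ on the right of (A.11). The points $x$ and $x_{z_0}(\bar t(x))$ have the same value of $t$. Proposition 4 therefore gives

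$$\sup_B|\bar t-s|\le C\Big(\rho^\beta+\sqrt{\xi\rho^{-(3d-2+da)}}\Big)\le Ch^\beta\Big(N^{\beta/d}+\sqrt{\xi/\psi}\Big),$$

where we used $\tau\le\rho^{da}$ and (3.2). Applying (T1) to $\bar t-s$ on each cube proves (A.12).

*Fluctuations of one piece.* Take a net of the class, with centres in the class, at $\delta=h^\beta$. Apply the first bound of (T3) to the net, with the variance given by Theorem 3. Apply the second bound to the remainders. The entropy integral converges because $2\beta>d$, and $n\rho^d\ge1$. We obtain

$$\Big\|\max_{\Lambda_\xi}|(P_n-P)k_t^\Omega|\Big\|_4\le C\Big(\sqrt{\frac{\xi+\psi}\tau}+\rho^{3d/2-1}h^\beta\Big)\sqrt{\frac{N\Theta}n}+C\frac{N\Theta}n\le C\,\Theta\sqrt{\psi(\xi+\psi)}.$$

The last step uses (3.2) and $\tau\le1$.

*Summation over scales.* Put $\Psi=n^{-\gamma}$ if $\gamma_2\ne\gamma_3$, and $\Psi=n^{-\gamma}\log^4n$ otherwise. Let $\xi\ge\Psi$, and let $j_*$ be the last index with $\rho_j\ge\rho_*$. By (3.3), there are three cases.

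- If $\gamma_2<\gamma_3$, then $\psi(\rho_j)=2^{-cj}\Psi$ and $\Theta\le1+j$.
- If $\gamma_3<\gamma_2$, then $\psi(\rho_j)\asymp2^{-c(j_*-j)}\Psi$ and $\Theta\le C(1+j_*-j+\log(\xi/\Psi))$.
- If $\gamma_2=\gamma_3$, then $\psi(\rho_j)=n^{-\gamma}$ and the sum of the $\Theta$ is at most $C\log^2n$.

In each case, $S_i=\max\{2|(P_n-P)k_t|:t\in\Lambda_{2^i\Psi}\}$ satisfies $\|S_i\|_4\le C(i+1)2^{i/2}\Psi$ for all $i\ge0$.

*Peeling.* If $2^{i-1}\Psi<\mathcal E(t)\le\min(2^i\Psi,\varepsilon_0)$, the term of $t$ in $S$ is at most $(S_i-2^{i-2}\Psi)_+\le S_i^4/(2^{i-2}\Psi)^3$. By Hoeffding's inequality, the functions with $\mathcal E(t)>\varepsilon_0$ contribute at most $CMe^{-cn}\le C/n$ to $\mathbb ES$. Therefore

$$\mathbb ES\le C\Psi\sum_{i\ge0}(i+1)^42^{-i}+C/n\le C\Psi,$$

and (A.10) completes the proof. $\square$

### Proof of Theorem 6

Take $n$ large and condition on the first sample. Let $u(t,t')$ be the $L^2(\mu)$ norm of $m(x)=\mu\{x':r_t(x,x')\ne r_{t'}(x,x')\}$. This is a pseudometric. With probability at least $1-1/n$, all pairs of candidates satisfy

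$$|\hat u-u|\le C\zeta,\qquad|L_n(t)-L_n(t')-L(t)+L(t')|\le K_0\zeta(\hat u+\zeta).$$

The first bound follows from Hoeffding's inequality for the inner averages in $\hat u$ and Bernstein's inequality for $P_nm^2$. The second follows from Bernstein's inequality for the projection and (T2) for the degenerate part. On this event, every replacement decreases the true risk.

Let $\beta_k$ be the largest grid point not exceeding $\beta$. We have $\|\cdot\|_{\beta'}\le(d+1)\|\cdot\|_{\beta''}$ whenever $\beta'\le\beta''$. So $s\in\mathcal S(\beta_k,(d+1)R)$, and $t_1,\dots,t_k\in\mathcal S(\beta_k,(d+1)^2R)$. The constants in the preceding proofs are uniform for smoothness in a small left neighbourhood of a non-critical $\beta$. Replacing $\beta$ by $\beta_k$ changes each $n^{-\gamma_i}$ by a bounded factor. In particular, $\mathbb E\,\mathcal E(t_k)\le Cn^{-\gamma}$.

On the event above, the function $t$ held after step $k$ satisfies

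$$\mathcal E(t)\le\mathcal E(t_k)+C\zeta\big(u(t,s)+u(t_k,s)+\zeta\big).\tag{A.13}$$

Let $t'\in\{t,t_k\}$. If $\mathcal E(t')>\varepsilon_0$, then $C\zeta u(t',s)\le\mathcal E(t')/2$ for large $n$. Otherwise Theorem 3 gives

$$u(t',s)\le C\sqrt{\mathcal E(t')+n^{-\gamma}}\ \sum_{j\le j_*}\tau(\rho_j)^{-1/2}.$$

If $a>0$, the sum is geometric and at most $C\tau(\rho_*)^{-1/2}\le Cn^{(1-\gamma_3)/2}$. If $a=0$, it is at most $C\log n$. In all cases, the arithmetic-geometric mean inequality gives

$$C\zeta\,u(t',s)\le\mathcal E(t')/2+C'\big(n^{-\gamma}+n^{-\gamma_3}\log n\big).$$

Insert this in (A.13), use $\mathcal E(\hat t^{adp})\le\mathcal E(t)$, and take expectations. The complementary event contributes at most $1/n$. $\square$

### Proof of Theorem 7

The minimax risk is nonincreasing in $n$, so we may take $n$ large. Let $\mu$ be uniform, and suppose first that $\alpha>0$.

*The links.* For a dyadic $w\le1$ and $\alpha<1$, put

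$$G_w(u)=\frac14+c_\alpha\Big(w^au+\sum_{1\le2^k\le1/w}2^{-k/\alpha}\lfloor2^ku\rfloor\Big),\qquad u\in[0,1],$$

where $\lfloor\cdot\rfloor$ is the usual integer part. Since $\sum_k2^{-ka}<\infty$, we can choose $c_\alpha\le1/2$, independent of $w$, so that $G_w\le3/4$. For $\alpha=1$, put $G_w(u)=1/4+u/2$. In both cases $G_w$ has slope of order $w^a$ inside each dyadic interval of length $w$, and

$$G_w(u')-G_w(u)\ge c(u'-u)^{1/\alpha}\qquad(u<u').\tag{A.14}$$

For $\alpha<1$, this comes from the linear term if $u'-u<w$. Otherwise it comes from the term with $2^{-k}\le u'-u<2^{1-k}$.

*The perturbations.* Let $s_0$ be linear with $\partial_1s_0=2$, and let $F$ be the distribution function of $s_0(X)$. Take cubes $Q$ of side $h$ with disjoint interiors. Let $\varphi_Q$ be the rescaling to $Q$ of a fixed smooth bump, supported in the interior and equal to $1$ on the concentric cube $Q'$ of side $h/2$. For signs $\omega=(\omega_Q)$, set

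$$s_\omega=s_0+c_0h^\beta\sum_Q\omega_Q\varphi_Q,\qquad\eta_\omega=G_w\circ F\circ s_\omega.$$

In both constructions below, $\|s_0\|_\beta\le2d<R$. For small $c_0$, we thus have $s_\omega\in\mathcal S$, $\partial_1s_\omega\ge1$ and $s_\omega(Q)=s_0(Q)$. We shall check three properties, for some numbers $p$ and $\nu$:

1. $F(s_\omega(X))$ has a density bounded by a constant depending on $d$, so that $\mathbf{NA}(\alpha)$ holds by (A.14).
2. On the interior of $s_0(Q)$, the link $G_w\circ F$ is smooth with slope of order $p$.
3. For $x\in Q'$, the points $x'$ outside all the cubes with $|s_0(x')-s_0(x)|\le c_0h^\beta/2$ have measure at least $c\nu h^\beta$.

Flipping $\omega_Q$ reverses the optimal order of each pair $(x,x')$ in property 3. Under either sign, $|\eta_\omega(x)-\eta_\omega(x')|\ge cph^\beta$. The Kullback divergence between the two laws of the sample is at most $Cnh^{d+2\beta}p^2$. If it is bounded, the two probabilities of misranking the pair sum to at least $c$ [16, Theorem 2.2]. Averaging (2.1) over $\omega$, as in Assouad's lemma, gives

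$$\max_\omega\mathbb E\,\mathcal E(r_n)\ge c\,\#\{Q\}\,h^{d+2\beta}\nu p.\tag{A.15}$$

*The exponent $\gamma_2$.* Take $s_0=2x_1$, a dyadic $h\asymp n^{-1/(2\beta+d+2a)}$, $w=h$, and all dyadic cubes of side $h$ in $\{x_2\le1/2\}$. The three properties hold with $p=h^a$ and $\nu=1$, using points with $x_2'>1/2$. The divergence is bounded, and (A.15) is of order $h^{2\beta+a}\asymp n^{-\gamma_2}$.

*The exponent $\gamma_1$.* Since $\mathbf{NA}(1)$ implies $\mathbf{NA}(\alpha)$, the preceding construction with $\alpha=1$ gives $n^{-\gamma_1}$ for every $\alpha\in[0,1]$.

*The exponent $\gamma_3$.* Take $s_0=2(x_1+\dots+x_d)$, so that $F(v)=(v/2)^d/d!$ on $[0,2]$. Take $h=\rho_*$ and the single cube $Q=[h,2h]^d$, whose levels form the interval $[2dh,4dh]$. Choose a dyadic $w$ with $F(4dh)<w\le2F(4dh)$, so that $w\asymp h^d$.

On these levels $F'\asymp h^{d-1}$, and $Q$ contributes at most $h^{d-1}$ to the density of $s_\omega(X)$. This gives property 1, and property 2 with $p=h^{da+d-1}$. The points with $x_2',\dots,x_d'<h$ give property 3 with $\nu=h^{d-1}$. The divergence is at most $Cnh^{2\beta+3d-2+2da}=C$, and (A.15) is of order $h^{2\beta+3d-2+da}=n^{-\gamma_3}$.

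*The case $\alpha=0$.* Use the first family of scores with $h=1/2$ and the link $g(v)=1/2+v/(8\sqrt n)$ on $[0,2]$. Then $p=n^{-1/2}$, and (A.15) is of order $n^{-1/2}$. $\square$

### Proof of Proposition 8

Let $\mu$ be uniform and $s=2x_1$. For large $n$ and a dyadic $w\asymp n^{-\alpha/(2+\alpha)}$, put

$$\eta_\pm(x)=\frac12+\frac12\Big(G_w(x_1)-\frac14\Big)+w^{1/\alpha}\big(\mathbb I\{x_1\ge w\}\pm\mathbb I\{x_1<w\}\big).$$

Both laws belong to $\mathcal Q_{\alpha,\beta}$ by (A.14). The two functions agree outside $\{x_1<w\}$. On this set they lie on opposite sides of $1/2$, at distance at least $w^{1/\alpha}/2$ from it. The divergence between the laws of the sample is at most $Cnw^{1+2/\alpha}\le C$. The same two-point argument bounds the excess classification risk from below by $cw^{1+1/\alpha}\asymp n^{-(1+\alpha)/(2+\alpha)}$. $\square$

## References

[1] S. Agarwal. Surrogate regret bounds for bipartite ranking via strongly proper losses. *J. Mach. Learn. Res.*, 15:1653–1674, 2014.

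[2] M. A. Arcones and E. Giné. Limit theorems for U-processes. *Ann. Probab.*, 21:1494–1542, 1993.

[3] J.-Y. Audibert and A. Tsybakov. Fast learning rates for plug-in classifiers. *Ann. Statist.*, 35:608–633, 2007.

[4] C. Breunig and S. Martin. Nonclassical measurement error in the outcome variable. arXiv:2009.12665.

[5] S. Clémençon, G. Lugosi, and N. Vayatis. Ranking and empirical minimization of U-statistics. *Ann. Statist.*, 36:844–874, 2008.

[6] S. Clémençon and S. Robbiano. Minimax learning rates for bipartite ranking and plug-in rules. In *Proceedings of ICML*, pages 441–448, 2011.

[7] B. Guedj and S. Robbiano. PAC-Bayesian high dimensional bipartite ranking. arXiv:1511.02729.

[8] A. K. Han. Non-parametric analysis of a generalized regression model: the maximum rank correlation estimator. *J. Econometrics*, 35:303–316, 1987.

[9] A. N. Kolmogorov and V. M. Tikhomirov. ε-entropy and ε-capacity of sets in functional spaces. *Amer. Math. Soc. Transl. Ser. 2*, 17:277–364, 1961.

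[10] G. Lecué. Optimal oracle inequality for aggregation of classifiers under low noise condition. In *Proceedings of COLT*, 2006.

[11] G. Lei and L. Shi. Pairwise ranking with Gaussian kernels. arXiv:2304.03185.

[12] O. V. Lepski, E. Mammen, and V. G. Spokoiny. Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.*, 25:929–947, 1997.

[13] E. Mammen and A. Tsybakov. Smooth discrimination analysis. *Ann. Statist.*, 27:1808–1829, 1999.

[14] R. L. Matzkin. A nonparametric maximum rank correlation estimator. In *Nonparametric and Semiparametric Methods in Econometrics and Statistics*. Cambridge University Press, 1991.

[15] S. Robbiano. Upper bounds and aggregation in bipartite ranking. *Electron. J. Stat.*, 7:1249–1271, 2013.

[16] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

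[17] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
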